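# A short proof of a rate for sparse PCA with missing observations, and a correction to the estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Zhao (2019) stated a convergence rate for a two-step estimator of a sparse principal subspace from incomplete data. We show that their estimator is inconsistent in rank-one instances of their model where the stated rate tends to zero. In one instance, no tuning of the second step restores consistency. We then keep their first step, replace the second by PCA of pairwise covariances, and prove the stated rate under explicit conditions. The proof uses a closed form for the first step and one variance calculation. It needs neither matrix completion theory nor matrix concentration.

*Key words and phrases.* Sparse PCA, missing data, diagonal thresholding, nuclear norm.

## 1. Introduction

Principal component analysis (PCA) can be inconsistent when the variables outnumber the samples. If the principal vectors are sparse, one remedy is to discard the variables with small sample variance first (Johnstone and Lu (2009)). Missing entries add a further difficulty, because filling them with zeros changes the covariance matrix being estimated.

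Several authors have corrected for this effect. Lounici (2013) treated a sparse leading component under uniform missingness, and Elsener and van de Geer (2018) allowed unequal observation probabilities. Cai and Zhang (2016) estimated each covariance from the samples in which both variables are observed. Zhu, Wang and Samworth (2019) analyzed PCA based on weighted covariances, together with an iterative refinement. Lee, Song and Honorio (2022) studied support recovery by semidefinite programming.

Park and Zhao (2019) instead select variables by a penalized matrix factorization and complete the selected columns by two nuclear norm programs. Their Theorem 1 asserts that, with probability tending to one, the Frobenius error of the estimated projector is at most a constant times

$$
R_n=\frac{\log n}{\sqrt{p_{\min}\lambda_1}}\sqrt{\frac sn}\,(1\vee\sigma s)+\sqrt{\frac{r(r\vee\log n)}{n}},\qquad s=n^{\varsigma}. \tag{1}
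$$

In this paper we give a short proof of the bound (1), subject to two qualifications.

* **The second step of the estimator is changed.** For the published estimator we prove (1) only in a special case (Theorem 2), and we show that it fails in others (Theorem 3). Thus we do not prove the published theorem as stated.
* **The conditions are our own.** Park and Zhao assume Conditions S1–S4 of a supplement that we were unable to consult. We do not claim that these imply our conditions. Theorem 3 shows that their theorem is false unless S1–S4 exclude all of its examples. One example has a single strong spike, equal nonzero loadings, and observation probabilities $1$ and $1/2$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix. The proof of the rate is contained in Sections A.1 and A.2.

### 1.1. Some notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The $k$th singular value of $M$ is $\sigma_k(M)$, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$. A projector on a subset of the coordinates is extended to $\mathbb R^p$ by zeros.

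### 1.2. Motivation of the proof

Without its rank constraint, the first step separates over columns and is solved by group soft thresholding (Yuan and Lin (2006)). The solution has so few nonzero columns that it satisfies the rank constraint anyway. The first step is therefore exactly diagonal thresholding. Park and Zhao noted a resemblance between the two in their Remark 3.

In the second step, the prescribed penalty on the imputed entries is so large that they are nearly zero. The estimator then inherits the bias of zero filling. Pairwise covariances have no such bias, and their variances are small enough to give (1) by direct summation.

### 1.3. Model

As in Park and Zhao (2019), let $p>n$ and

$$
X=1_n(\mu^o)^\top+UDV^\top+W\in\mathbb R^{n\times p}. \tag{2}
$$

The matrices $U\in\mathbb R^{n\times r}$ and $W$ are independent, with i.i.d. $N(0,1)$ and $N(0,\sigma^2)$ entries respectively, where $\sigma>0$. Also $V^\top V=I_r$ and $D^2=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, with $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}:=0$. Entry $(i,j)$ belongs to the observed set $\Omega$ with probability $p_{ij}$, independently of the other entries and of $(U,W)$. The $p_{ij}$ may depend on the model parameters.

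Let $S$ be the set of nonzero rows of $V$, let $s=|S|$, and let $p_{\min}=\min_{i\le n,\,j\in S}p_{ij}$. For a given $r_0\le r$, the target is the projector $P$ onto the first $r_0$ columns of $V$. Put

$$
\theta_j=(VD^2V^\top)_{jj},\qquad \Sigma=(VD^2V^\top+\sigma^2I)_{S,S},
$$

$$
T=\operatorname{tr}\Sigma\le r\lambda_1+s\sigma^2,\qquad g=\lambda_{r_0}-\lambda_{r_0+1}.
$$

Let $S_j=\{i:(i,j)\in\Omega\}$, $n_j=|S_j|$, $m_j=\mathbb En_j$ and $n_{jk}=|S_j\cap S_k|$. Let $\bar X_j$ be the mean of the observed entries in column $j$. The centered, zero-filled matrix $Y$, with columns $Y_j$, has entries

$$
Y_{ij}=n^{-1/2}(X_{ij}-\bar X_j)\ \text{ on }\Omega,\qquad Y_{ij}=0\ \text{ on }\Omega^c.
$$

## 2. Proposed method

### 2.1. Step 1: Selecting variables

We retain the first step of Park and Zhao. For $s\le\tilde r\le n$, let $(\hat A,\hat B,\hat\mu)$ be any minimizer of

$$
\frac12\big\|(X/\sqrt n-1_n\mu^\top-AB^\top)_\Omega\big\|_F^2+\sum_{j=1}^p\lambda^{(j)}\|B_{j,\cdot}\| \tag{3}
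$$

over $\mu\in\mathbb R^p$, $B\in\mathbb R^{p\times\tilde r}$ and $A\in\mathbb R^{n\times\tilde r}$ with $A^\top A=I$. Set $\hat S=\{j:\hat B_{j,\cdot}\ne0\}$.

### 2.2. Step 2: Estimating the subspace

*The published estimator.* With all matrices restricted to the columns in $\hat S$, take

$$
\hat X_1\in\operatorname*{argmin}_Z\ \big\|(Z+1_n\hat\mu^\top-X/\sqrt n)_\Omega\big\|_F^2+\gamma_d\|Z\|_*, \tag{4}
$$

$$
\hat X_2=\operatorname*{argmin}_{Z:\,Z_\Omega=(\hat X_1)_\Omega}\ \|Z\|_*+\zeta_d\|Z_{\Omega^c}\|_F^2. \tag{5}
$$

Let $\hat P$ project onto the $r_0$ leading right singular vectors of $\hat X_2$.

*The corrected estimator.* Let $\tilde\Sigma_{jk}$ be the ordinary sample covariance, with divisor $n_{jk}-1$, of the pairs $(X_{ij},X_{ik})$ for $i\in S_j\cap S_k$. Set $\tilde\Sigma_{jk}=0$ if $n_{jk}\le1$. This is the classical pairwise covariance, which differs from the matrix of Cai and Zhang (2016) only in its centering and divisor. Let $\tilde P$ project onto the $r_0$ leading eigenvectors of $\tilde\Sigma_{\hat S,\hat S}$.

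### 2.3. Choosing the penalty parameters

In (3) we always use the published choice

$$
(\lambda^{(j)})^2=\frac{n_j\sigma^2}{n}\Big(1+\sqrt{20\log p/n_j}\Big).
$$

The corrected second step has no penalty parameter.

For (4) and (5), Park and Zhao prescribe $\gamma_d\asymp\|W_\Omega\|_2/\sqrt n$ and $\zeta_d\asymp\sqrt{ns}/(r\lambda_1)$. Their equation (12) restricts the noise matrix to the selected columns. An $n\times m$ matrix with independent centered entries of sub-Gaussian norm $O(\sigma)$ has spectral norm $O(\sigma(\sqrt n+\sqrt m))$ with probability at least $1-2e^{-n}$ (Vershynin (2018), Theorem 4.4.5). So when $\hat S=S$, the prescribed values satisfy

$$
\gamma_d\le K\sigma,\qquad \zeta_d\ge\frac{\sqrt{ns}}{Kr\lambda_1} \tag{6}
$$

for some constant $K$, with probability tending to one. If a selected column is fully observed, they also satisfy $\gamma_d\ge\sigma/K$. Our counterexamples have $p=2n$, so there these bounds hold even if all $p$ columns of $W_\Omega$ are used.

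## 3. Theoretical properties

### 3.1. Main results

All model parameters may vary with $n$. We use four conditions.

1. $m_j\ge128\log p$ for every $j\le p$.
2. $\theta_j\ge25\sigma^2\sqrt{\log p/m_j}$ for every $j\in S$.
3. $g\gtrsim\lambda_1$.
4. $s\,p_{\min}\log n\gtrsim\sigma^2/\lambda_1+r^2\lambda_1/(1\vee\sigma s)^2$.

Conditions 1 and 2 make the support detectable, and Condition 3 separates the target eigenvalues from the rest. Condition 4 is used only to put our bound in the form (1). When $1\lesssim\lambda_1/\sigma^2\lesssim(s/r)^2$, it holds as soon as $p_{\min}\gtrsim1/(s\log n)$. No incoherence is assumed.

**Lemma 1.** *Under Conditions 1 and 2, with probability at least $1-3/p$, every minimizer of (3) has $\hat S=S$ and $\hat\mu_j=\bar X_j/\sqrt n$ for all $j$.*

**Theorem 1.** *Suppose Conditions 1 and 2 hold and $g,p_{\min}>0$. For every $t>0$, with probability at least $1-3/p-t^{-2}$,*

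$$
\|\tilde P-P\|_F\le\frac{5t\,(r\lambda_1+s\sigma^2)}{g\,p_{\min}\sqrt n}. \tag{7}
$$

*If Conditions 3 and 4 also hold, then $\|\tilde P-P\|_F\lesssim R_n$ with probability tending to one.*

For fixed spikes, noise level and $p_{\min}$, (7) gives an error of $O_P(s/\sqrt n)$, whereas $R_n\asymp s^{3/2}\log n/\sqrt n$. The overlaps $n_{jk}$ are allowed to be $o(n)$.

### 3.2. Results for the published estimator

Define $\Gamma_{jk}=\Sigma_{jk}\,\mathbb En_{jk}/n$ for $j,k\in S$. This is the average covariance matrix of a row after exact centering and zero filling. The next lemma compares the published second step with $\Gamma$.

**Lemma 2.** *Suppose Conditions 1 and 2 hold, and let $t>0$. With probability at least $1-3/p-2t^{-2}$, we have $\hat S=S$ and, for all $\gamma_d,\zeta_d>0$,*

$$
\|\hat X_2^\top\hat X_2-\Gamma\|_2\le2\eta\|\Gamma\|_2^{1/2}+2\eta^2+\frac{4tT}{\sqrt n},
\qquad
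\eta=\frac{\gamma_d}2+\frac{\sqrt s}{2\zeta_d}+t\sqrt{\frac Tn}.
$$

This yields (1) for homogeneous sampling and large $s$.

**Theorem 2.** *Suppose Conditions 1–3 and (6) hold. Let $r$ and the spikes be fixed, and let $p_{ij}=q$ for $j\in S$, where $q>0$ is fixed. If $\max_j\theta_j\lesssim1/s$ and $s\ge n^{1/3}$, then $\|\hat P-P\|_F\lesssim R_n$ with probability tending to one.*

For the counterexamples, fix $0<\varsigma\le1/4$ and $K\ge1$. Take

$$
p=2n,\qquad s=2\lceil n^\varsigma/2\rceil,\qquad r=r_0=1,\qquad \lambda_1=\lambda.
$$

Let $V=v$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero.

**Theorem 3.** *In each of the following settings, $R_n\to0$ and Conditions 1–3 hold for large $n$. Condition 4 also holds whenever $q,\lambda,\sigma$ are fixed. Each conclusion has probability tending to one.*

*(a) Let $p_{ij}=q$ for $j\le s/2$ and $p_{ij}=q/2$ otherwise. There is $c=c(K)>0$ such that, if*

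$$
\lambda\ge1,\qquad qs\to\infty,\qquad \sigma\vee(\lambda/\sqrt n)\le cq\sqrt\lambda,
$$

*then $\|\hat P-P\|_F\ge0.4$ for all parameters satisfying (6).*

*(b) Let $p_{i1}=1$ and $p_{ij}=q$ for $j\ge2$. For any fixed $\lambda,\sigma>0$ there is a fixed $q>0$ such that, for all $\gamma_d\ge\sigma/K$ and $\zeta_d>0$, either $\hat X_2=0$ or $\|\hat P-P\|_F\ge1$.*

*(c) In the design of (b) with $\sigma=1$, there are fixed $q,\lambda>0$ for which the conclusion of (b) holds simultaneously for all $\gamma_d,\zeta_d>0$.*

Part (a) includes $q=\sigma=1$ with any sufficiently large constant $\lambda$. Part (b) covers every fixed signal-to-noise ratio. Since the output $\hat X_2=0$ determines no direction, part (c) rules out a general repair by retuning (4) and (5), even with data-dependent parameters. The general point that nonuniform sampling harms the unweighted nuclear norm is due to Salakhutdinov and Srebro (2010).

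## 4. Discussion

The tools behind Theorem 1 are standard: diagonal thresholding, pairwise covariances and eigenspace perturbation. What we add is the exact reduction of (3) to thresholding, the resulting short derivation of (1), and the analysis of (4) and (5).

We do not claim that (7) is optimal. Under homogeneous sampling, Zhu, Wang and Samworth (2019) obtain a better dependence on the dimension. For very large $\lambda_1$, Condition 4 fails and we obtain only (7).

Our results concern exact minimizers, with missingness independent of $(U,W)$. They do not address the numerical findings of Park and Zhao on value-dependent dropout and single-cell data.

## Appendix: Proofs

### A.1. Proof of Lemma 1

We use two scalar tail bounds. A sum $N$ of independent Bernoulli variables satisfies Chernoff's bound $\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}$. Also, with probability at least $1-2e^{-x}$,

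$$
-2\sqrt{mx}\le\chi_m^2-m\le2\sqrt{mx}+2x
$$

(Laurent and Massart (2000), Lemma 1).

By Condition 1, outside an event of probability $p^{-15}$ we have $n_j\ge m_j/2$ for all $j$. Then $u_j:=\sqrt{\log p/n_j}\le1/8$. Given $\Omega$,

$$
\|Y_j\|^2=\frac{n_j}{n}(\sigma^2+\theta_j)\xi_j,\qquad n_j\xi_j\sim\chi^2_{n_j-1}.
$$

Taking $x=2\log p$ gives $|\xi_j-1|\le4u_j$ for all $j$, outside a further event of probability $2/p$.

If $j\notin S$, then $\theta_j=0$, and $4<\sqrt{20}$ gives $\|Y_j\|<\lambda^{(j)}$. If $j\in S$, Condition 2 gives $\theta_j\ge17\sigma^2u_j$, so

$$
(\sigma^2+\theta_j)\xi_j\ge\sigma^2(1-4u_j)+\theta_j/2>\sigma^2(1+\sqrt{20}\,u_j).
$$

Hence $S=\{j:\|Y_j\|>\lambda^{(j)}\}$.

Now put $Z=AB^\top$ in (3). Its $j$th column has norm $\|B_{j,\cdot}\|$, and $Z$ ranges over all matrices of rank at most $\tilde r$. Drop this rank constraint, so that the problem separates over columns.

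Write column $j$ as $z'+z''$, where $z'$ is its orthogonal projection onto the vectors supported on $S_j$ with sum zero. Then $z''$ has a constant value $a$ on $S_j$, and the objective for this column is

$$
\frac12\|Y_j-z'\|^2+\frac{n_j}2\Big(\frac{\bar X_j}{\sqrt n}-\mu_j-a\Big)^2+\lambda^{(j)}\sqrt{\|z'\|^2+\|z''\|^2}.
$$

Its unique minimizer is

$$
z''=0,\qquad \mu_j=\bar X_j/\sqrt n,\qquad z'=\big(1-\lambda^{(j)}/\|Y_j\|\big)_+Y_j.
$$

The nonzero columns of this solution are exactly those in $S$, so its rank is at most $s\le\tilde r$. It is therefore also the unique minimizer $(Z,\mu)$ under the rank constraint. ∎

### A.2. Proof of Theorem 1

We use the Davis–Kahan inequality, with the variational proof of Vu and Lei (2013).

**Lemma 3.** *Let $M,M'$ be symmetric, with projectors $\Pi,\Pi'$ onto their $r_0$ leading eigenvectors. Let $M$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$, with $\delta=\ell_{r_0}-\ell_{r_0+1}>0$. Then*

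$$
\|\Pi-\Pi'\|_F\le\frac2\delta\min\big\{\|M-M'\|_F,\ \sqrt{2r_0}\,\|M-M'\|_2\big\}.
$$

*Proof.* Let $e_k$ be orthonormal eigenvectors of $M$, and put $a_k=\|\Pi'e_k\|^2\in[0,1]$. Then $\sum_{k\le r_0}(1-a_k)=\sum_{k>r_0}a_k=\frac12\|\Pi-\Pi'\|_F^2$. Since $\langle M',\Pi-\Pi'\rangle\le0$,

$$
\frac\delta2\|\Pi-\Pi'\|_F^2\le\sum_{k\le r_0}\ell_k(1-a_k)-\sum_{k>r_0}\ell_ka_k=\langle M,\Pi-\Pi'\rangle\le\langle M-M',\Pi-\Pi'\rangle.
$$

Conclude by Cauchy–Schwarz, or by $\|\Pi-\Pi'\|_*\le\sqrt{2r_0}\|\Pi-\Pi'\|_F$. ∎

Fix $j,k\in S$ and condition on $\Omega$. If $n_{jk}\ge2$, the Gaussian sample covariance $\tilde\Sigma_{jk}$ is unbiased, with variance $(\Sigma_{jj}\Sigma_{kk}+\Sigma_{jk}^2)/(n_{jk}-1)$. If $n_{jk}\le1$, its squared error is $\Sigma_{jk}^2$. In both cases,

$$
\mathbb E\big[(\tilde\Sigma_{jk}-\Sigma_{jk})^2\mid\Omega\big]\le\frac{6\Sigma_{jj}\Sigma_{kk}}{n_{jk}+1}.
$$

The count $n_{jk}$ is a sum of $n$ independent Bernoulli variables, each with mean at least $p_{\min}^2$. Therefore

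$$
\mathbb E\frac1{n_{jk}+1}=\int_0^1\mathbb E(1-u)^{n_{jk}}\,du\le\int_0^1e^{-unp_{\min}^2}\,du\le\frac1{np_{\min}^2}.
$$

Summing over $j,k\in S$ gives

$$
\mathbb E\|\tilde\Sigma_{S,S}-\Sigma\|_F^2\le\frac{6T^2}{np_{\min}^2}.
$$

By Markov's inequality and Lemma 1, with probability at least $1-3/p-t^{-2}$ we have both $\hat S=S$ and $\|\tilde\Sigma_{S,S}-\Sigma\|_F\le\sqrt6\,tT/(p_{\min}\sqrt n)$. If $r_0=s$, then $\tilde P=P$ on this event. Otherwise $\Sigma$ has leading projector $P$ and gap $g$, and Lemma 3 gives (7).

Finally, take $t=\sqrt{\log n}$. By Condition 3, the squared ratio of the bound (7) to the first term of (1) is at most a constant times

$$
\frac{(r\lambda_1+s\sigma^2)^2}{\lambda_1(1\vee\sigma s)^2\,s\,p_{\min}\log n}\le\frac{2}{s\,p_{\min}\log n}\Big(\frac{r^2\lambda_1}{(1\vee\sigma s)^2}+\frac{\sigma^2}{\lambda_1}\Big).
$$

This is bounded by Condition 4. ∎

### A.3. Proof of Lemma 2

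From now on, all matrices are restricted to the columns in $S$. On the event of Lemma 1, the objective in (4) is $\|Z_\Omega-Y\|_F^2+\gamma_d\|Z\|_*$. The optimality conditions for (4) and (5) are

$$
2\big((\hat X_1)_\Omega-Y\big)+\gamma_dG_1=0,\qquad (G_2)_{\Omega^c}+2\zeta_d(\hat X_2)_{\Omega^c}=0.
$$

Here $G_1,G_2$ are subgradients of the nuclear norm, so $\|G_1\|_2\le1$ and $\|G_2\|_F\le\sqrt s$. Since $\hat X_2=(\hat X_1)_\Omega+(\hat X_2)_{\Omega^c}$,

$$
\|\hat X_2-Y\|_2\le\frac{\gamma_d}2+\frac{\sqrt s}{2\zeta_d}. \tag{8}
$$

Let $Y^o=(X-1_n(\mu^o)^\top)_\Omega/\sqrt n$, so that $\mathbb E\,Y^{o\top}Y^o=\Gamma$. Then

$$
\mathbb E\|Y-Y^o\|_F^2\le\frac Tn,\qquad \mathbb E\|Y^{o\top}Y^o-\Gamma\|_F^2\le\frac{3T^2}n. \tag{9}
$$

The first bound follows from $\|Y_j-Y_j^o\|^2=n_j(\bar X_j-\mu_j^o)^2/n$. For the second, entry $(j,k)$ of $Y^{o\top}Y^o$ is an average of $n$ independent variables with second moments at most $3\Sigma_{jj}\Sigma_{kk}$.

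By (8), (9) and Markov's inequality, with the stated probability we have $\|\hat X_2-Y^o\|_2\le\eta$ and $\|Y^{o\top}Y^o-\Gamma\|_2\le\rho:=2tT/\sqrt n$. Consequently,

$$
\|\hat X_2^\top\hat X_2-\Gamma\|_2\le\rho+2\eta\sqrt{\|\Gamma\|_2+\rho}+\eta^2\le2\rho+2\eta\|\Gamma\|_2^{1/2}+2\eta^2.\qquad ∎
$$

### A.4. Proof of Theorem 2

Since $s^3\ge n$, we have $R_n\gtrsim\sigma+1/s$. The error is at most $\sqrt{2r_0}$, so we may assume $\sigma\le1$. Here

$$
\Gamma=M+q(1-q)\operatorname{diag}(\theta_j),\qquad M=q^2\Sigma+q(1-q)\sigma^2I.
$$

The matrix $M$ has leading projector $P$ and gap $q^2g$. Also $\|\Gamma\|_2\lesssim1$ and $T\asymp1+s\sigma^2$. Lemma 2 with $t=\sqrt{\log n}$, together with (6), gives

$$
\|\hat X_2^\top\hat X_2-M\|_2\lesssim\frac1s+\sigma+(1+s\sigma^2)\sqrt{\frac{\log n}n}\lesssim R_n.
$$

Lemma 3 completes the proof. ∎

### A.5. Proof of Theorem 3

We take $c\le1$. In all three settings $\sigma^2/\lambda$ and $1/\lambda$ are bounded, and eventually every $p_{ij}\ge1/s$. Since $\theta_j=\lambda/s$ on $S$ and $s^3\log^2n/n\to0$, Conditions 1 and 2 hold and $R_n\to0$. Condition 3 holds because $g=\lambda$. Condition 4 is immediate for fixed $q,\lambda,\sigma$.

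We work on the event of Lemma 1. Write $q_j=p_{ij}$ and $b=(q_j/\sqrt s)_{j\le s}$. Then

$$
\Gamma=\lambda bb^\top+\operatorname{diag}\big(q_j\sigma^2+q_j(1-q_j)\lambda/s\big). \tag{10}
$$

**Part (a).** We have $\|b\|^2=5q^2/8$ and $b^\top v=3q/4$. The projector $P_b$ onto $b$ therefore satisfies

$$
\|P_b-P\|_F^2=2\big(1-\tfrac9{10}\big)=\tfrac15.
$$

The diagonal term in (10) has spectral norm at most $(c^2+o(1))q^2\lambda$. Since $q^{-2}=o(s^2)$ and $s^2\lesssim\sqrt n$,

$$
\frac{T}{q^2\lambda\sqrt n}\le\frac{q^{-2}+s}{\sqrt n}\to0.
$$

Let $t\to\infty$ so slowly that $t^2T/(q^2\lambda\sqrt n)\to0$. By (6), $\eta\le(Kc+o(1))q\sqrt\lambda$. Lemma 2 now gives

$$
\|\hat X_2^\top\hat X_2-\lambda bb^\top\|_2\le C(K)\,c\,q^2\lambda
$$

with probability tending to one. The gap of $\lambda bb^\top$ is $5q^2\lambda/8$, so Lemma 3 gives $\|\hat P-P_b\|_F\le0.04$ for small enough $c$. Since $5^{-1/2}>0.44$, part (a) follows.

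**A reduction for (b) and (c).** Split off the fully observed first column:

$$
Y=(Y_1,Y'),\qquad Z:=\hat X_1=(z,Z'),\qquad \hat X_2=(z,Z'').
$$

We claim that it suffices to prove

$$
\|Z'\|_2+2\|Z_{\Omega^c}\|_F\le\|z\|/2. \tag{11}
$$

The matrices $Z$ and $\hat X_2$ have the same squared loss in (4), so $\|Z\|_*\le\|\hat X_2\|_*$. As $Z$ is feasible in (5), it follows that $\|(\hat X_2)_{\Omega^c}\|_F\le\|Z_{\Omega^c}\|_F$. Thus (11) implies $\|Z''\|_2\le\|z\|/2$.

If $z=0$, this gives $\hat X_2=0$. Otherwise, any leading unit right singular vector $w=(w_1,w')$ of $\hat X_2$ has $\|w'\|\le\|Z''\|_2/\|\hat X_2\|_2\le1/2$. Then $|w^\top v|\le1/2+s^{-1/2}$, so $\|\hat P-P\|_F\ge1$ for large $s$. This proves the claim.

In both parts the model parameters are fixed, so (9) and (10) give

$$
\|Y^\top Y-\Gamma\|_F=O_P(s/\sqrt n),\qquad \|Y'\|_2^2\le q(\sigma^2+\lambda)+o_P(1). \tag{12}
$$

Put $\tau=\gamma_d/2$.

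**Part (b).** For small enough $q$, (12) gives $\|Y'\|_2\le\tau/100$ for all $\gamma_d\ge\sigma/K$, with probability tending to one. Comparing $Z$ with $(z,0)$ in (4) gives

$$
\tau(\|Z\|_*-\|z\|)\le\langle Y',Z'\rangle\le\tau\|Z\|_*/100.
$$

Hence $\|Z\|_F\le\|Z\|_*\le\|z\|/0.99$, and so $\|Z'\|_F\le\|z\|/6$. Since $\|Z_{\Omega^c}\|_F\le\|Z'\|_F$, this proves (11).

**Part (c).** Take $q=10^{-5}$ and a constant $\lambda\le1$ to be chosen below. Let $L=\operatorname{diag}(\|Y_j\|)$ and $\epsilon=5\lambda/q$. We first show that, with probability tending to one,

$$
\|Y\|_2\le2,\qquad\|Y_1\|\ge0.99,\qquad\|Y'\|_2\le0.005, \tag{13}
$$

$$
\sum_k\big(\sigma_k(YL^{-1})-1\big)_+\le\epsilon,\qquad \min_{j\le s}\sigma_s(Y_{S_j,\cdot})\ge q/2. \tag{14}
$$

Equations (10) and (12) give (13), and also $\min_j\|Y_j\|^2\ge q/2$. The off-diagonal part of $\Gamma$ has nuclear norm at most $2\lambda$. The sum in (14) is therefore at most

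$$
\|L^{-1}Y^\top YL^{-1}-I\|_*\le\frac2q\big(2\lambda+\sqrt s\,\|Y^\top Y-\Gamma\|_F\big)=\frac{4\lambda}q+o_P(1).
$$

For the second part of (14), the Gram matrix of $Y^o_{S_j,\cdot}$ has expectation $\succeq q^2I$, because $\Sigma\succeq I$. As in (9), its expected squared Frobenius deviation is at most $3T^2/n$. These bounds sum over $j$ to $O(s^3/n)=o(1)$, and $\|Y-Y^o\|_F=o_P(1)$. This proves (14).

The rest of the argument is deterministic. If $\tau\ge1/2$, then $\|Y'\|_2\le\tau/100$ and the proof of (b) applies. For $\tau<1/2$, define

$$
Q_j=\frac{Y_j}{\tau\vee\|Y_j\|},\qquad Z^0=Y-\tau Q,\qquad\Delta=Z-Z^0,\qquad h=2+\|\Delta\|_F.
$$

The matrix $Z^0$ is obtained by shrinking the columns of $Y$, so it is supported on $\Omega$ and $\|Z\|_2\le h$. Also $\|Z^0\|_*\le\sum_j\|Z_j^0\|=\langle Q,Z^0\rangle$. Comparing $Z$ with $Z^0$ in (4) gives

$$
\|\Delta_\Omega\|_F^2+2\tau\big(\|Z\|_*-\langle Q,Z\rangle\big)\le0. \tag{15}
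$$

Let $\Pi$ project onto the column space of $Y$, and let $\Pi^\perp=I-\Pi$. Since $\sigma_k(Q)\le\sigma_k(YL^{-1})$, von Neumann's trace inequality and (14) give

$$
\langle Q,Z\rangle=\langle Q,\Pi Z\rangle\le\sum_k\sigma_k(Q)\sigma_k(\Pi Z)\le\|\Pi Z\|_*+\epsilon h.
$$

From a singular value decomposition $Z=\sum_kd_ka_kw_k^\top$ we also get

$$
\|Z\|_*-\|\Pi Z\|_*\ge\sum_kd_k(1-\|\Pi a_k\|)\ge\frac12\sum_kd_k\|\Pi^\perp a_k\|^2\ge\frac{\|\Pi^\perp Z\|_F^2}{2h}.
$$

As $\Pi^\perp Z=\Pi^\perp\Delta$, substitution in (15) yields

$$
\|\Delta_\Omega\|_F^2+(\tau/h)\|\Pi^\perp\Delta\|_F^2\le2\tau\epsilon h.
$$

Thus $\|\Delta_\Omega\|_F$ and $\|\Pi^\perp\Delta\|_F$ are both at most $\sqrt{2\epsilon}\,h$.

By (13) and (14), every $x$ in the column space of $Y$ satisfies $\|x_{S_j}\|\ge(q/4)\|x\|$ for all $j$. Applying this to the columns of $\Pi\Delta$ gives

$$
\frac q4\|\Delta\|_F\le\|\Delta_\Omega\|_F+2\|\Pi^\perp\Delta\|_F\le3\sqrt{2\epsilon}\,\big(2+\|\Delta\|_F\big).
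$$

For a small enough constant $\lambda$, independent of $\tau$, this forces $\|\Delta\|_F\le0.05$. Then (13) gives

$$
\|z\|\ge0.99-0.5-0.05=0.44,\qquad \|Z'\|_2+2\|Z_{\Omega^c}\|_F\le0.005+3\|\Delta\|_F\le0.155.
$$

This proves (11). ∎
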